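# On the information in the linearity and constant variance conditions for the central mean subspace

Claude

*Autonomous unpublished manuscript*

**Summary.** Inverse regression methods assume that the linearity condition, and often the constant variance condition, holds at the true subspace. These conditions have been thought not to affect the semiparametric efficiency bound. We show that they do. For covariates with a smooth density and enough moments, we derive the bound under the conditions. We attain it by a one-step correction, either of an estimator that is efficient without them or, when the error variance depends only on the index, of any root-$n$-consistent estimator. Under both conditions the bound improves whenever the index is not normal. The conditions can also change the rate of convergence. Suppose that linearity holds, that the covariates are bounded with a uniformly non-degenerate residual covariance given the index, and that the $d$-dimensional index has a density bounded away from 0 and $\infty$ on an unknown convex support. The minimax rate over a small fixed neighbourhood of subspaces is then $n^{-(d+3)/(2d+2)}$, which is faster than root $n$ for every $d$.

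*Keywords*: Convex support; Dimension reduction; Inverse regression; Linearity condition; Minimax rate; Semiparametric efficiency

## 1. Introduction

Sufficient dimension reduction replaces a covariate vector $x\in\mathbb R^p$ by a few linear combinations $\beta^{\mathrm T}x$. When the regression mean is of interest, the target is the central mean subspace, the smallest column space of a matrix $\beta$ for which $E(Y|x)$ is a function of the index $\beta^{\mathrm T}x$ (Cook and Li, 2002).

The classical estimators rest on conditions on the covariates. Ordinary least squares (Li and Duan, 1989) and sliced inverse regression (Li, 1991) need the linearity condition, that $E(x|\beta^{\mathrm T}x)$ is linear. Principal Hessian directions (Li, 1992) also need $\mathrm{cov}(x|\beta^{\mathrm T}x)$ to be constant. Optimality has been studied within families of such estimators (Cook and Ni, 2005) and in normal inverse models (Cook and Forzani, 2009). Smoothing methods (Xia *et al.*, 2002; Dalalyan *et al.*, 2008) avoid the two conditions, and efficiency bounds without them were found by Ma and Zhu (2013a, 2014) and Luo *et al.* (2014). Ma and Zhu (2014, section 6) concluded that linearity leaves their bound unchanged and that constant variance is redundant. Ma and Zhu (2013b) had argued that exploiting linearity in estimating equations even loses efficiency.

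An elementary example shows that the question needs to be reopened. Let $X_1$ be gamma with shape 3 and scale 1, let $X_2\sim N(0,1)$ and $\varepsilon\sim N(0,216)$, all independent, and let $Y=X_1^2+\varepsilon$. Both conditions hold. For the coefficient $\theta=0$ in the index $X_1+\theta X_2$, the bound of Ma and Zhu (2014) is 4.5. Yet ordinary least squares, which is regular under linearity, has asymptotic variance 3.75. The correct bound under the conditions turns out to be 1.125.

In this paper we determine what the two conditions contribute, with $p$ and the structural dimension $d$ fixed. For smooth covariate densities we obtain the efficient score, which has an additional component that involves the covariates only. We attain the resulting bound from a suitable initial estimator, and we characterize the covariate laws for which the additional component vanishes. A by-product is that covariates with finite variance and no normal projection admit only finitely many subspaces at which both conditions hold. Finally, when the index density is bounded below on a convex support, and under boundedness and non-degeneracy conditions, we find the exact local minimax rate. It is $n^{-(d+3)/(2d+2)}$, so root $n$ is not the optimal rate in this setting.

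Several ideas come from elsewhere. Non-normality is known to identify directions in independent component analysis, whose efficiency theory is due to Amari and Cardoso (1997) and Chen and Bickel (2006). Pham (2000) used the ranges of bounded sources, and Mesters and Zwiernik (2024) obtained identification under weaker restrictions than independence. Efron (1975) showed that a normal model for the covariates improves on logistic regression. Our one-step estimator uses the regularized method of moments of Carrasco and Florens (2000). The exponent $(d+3)/(2d+2)$ also governs estimation of the volume of a convex body (Gayraud, 1997; Baldin and Reiß, 2016). To our knowledge, neither the efficiency bound nor the minimax rate given here has been obtained before.

Section 2 gives the efficient score. Section 3 constructs the efficient estimator and describes when it gains. Section 4 treats the faster rate, Section 5 contains examples and Section 6 is a short discussion. The regularity conditions and all proofs are in Appendix A.

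## 2. Semiparametric formulation and efficient score

We observe $n$ independent copies of $(x,Y)$, where $\mathrm{cov}(x)$ is non-singular and
$$Y=m(\beta^{\mathrm T}x)+\varepsilon,\qquad E(\varepsilon|x)=0. \tag{1}$$
Here $\beta$ is $p\times d$, with $1\le d<p$ known. As in Ma and Zhu (2014), its upper block is $I_d$. We call the lower block $\Theta$ and estimate $\theta=\mathrm{vec}(\Theta)$. Throughout, $B$ is a matrix of the same size as $\Theta$, and $b=\mathrm{vec}(B)$.

Split $x$ into its first $d$ components $U$ and the remainder $W$, and put
$$Z=\beta^{\mathrm T}x=U+\Theta^{\mathrm T}W,\qquad V=W-\alpha-\Gamma Z,\qquad \Omega=\mathrm{cov}(V),$$
where $\alpha+\Gamma Z$ is the best linear predictor of $W$ from $Z$. Let $\phi=V$ when $k=1$, and let $\phi$ stack $V$ and $\mathrm{vech}(VV^{\mathrm T}-\Omega)$ when $k=2$. Then
$$E(\phi|Z)=0 \tag{2}$$
is the linearity condition for $k=1$, and the linearity and constant variance conditions together for $k=2$. We write $\mathcal M_0$ for model (1), and $\mathcal M_k$ for model (1) with restriction (2).

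With $w(x)=1/E(\varepsilon^2|x)$, the efficient score of Ma and Zhu (2014) in $\mathcal M_0$ is
$$S_Y=\mathrm{vec}\left(\varepsilon\,w(x)\left[W-\frac{E\{w(x)W|Z\}}{E\{w(x)|Z\}}\right]\nabla m(Z)^{\mathrm T}\right). \tag{3}$$
It satisfies $E(S_Y|x)=0$. Let $I_Y=E(S_YS_Y^{\mathrm T})$.

Restriction (2) supplies the further equations $E\{\phi^{\mathrm T}g(Z)\}=0$ for $\eta=(\theta,\alpha,\Gamma,\mathrm{vech}\,\Omega)$. We take $g$ in $C_c^1$, the continuously differentiable functions of compact support, and split it into blocks $g_1$ and $g_2$ conformably with $\phi$. Second blocks and $\Omega$ are omitted when $k=1$. The derivative of such an equation with respect to $(\alpha,\Gamma,\Omega)$ vanishes exactly when
$$E\{g_1(Z)\}=0,\qquad E\{g_1(Z)Z^{\mathrm T}\}=0,\qquad E\{g_2(Z)\}=0. \tag{4}$$
We call such $g\in C_c^1$ admissible.

When $\Theta$ moves in the direction $B$, $Z$ moves by $B^{\mathrm T}W$ and $V$ by $-\Gamma B^{\mathrm T}W$. Substitute $W=V+\alpha+\Gamma Z$ and use equations (2) and (4). For admissible $g$, the derivative of the equation reduces to $-b^{\mathrm T}L(g)$, where
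$$b^{\mathrm T}L(g)=-E\{\phi^{\mathrm T}\nabla g(Z)B^{\mathrm T}V\} \tag{5}$$
and $\nabla g$ is the Jacobian. This derivative need not be 0. We define the *covariate information* by
$$J_k(b)=\sup_{g\ \mathrm{admissible}}\left(2b^{\mathrm T}L(g)-E[\{\phi^{\mathrm T}g(Z)\}^2]\right)\in[0,\infty]. \tag{6}$$
When it is finite we write $J_k(b)=b^{\mathrm T}J_kb$. In general, $(I_Y+J_k)^{-1}$ denotes the matrix of the quadratic form
$$c\mapsto\sup_b\{2c^{\mathrm T}b-b^{\mathrm T}I_Yb-J_k(b)\}.$$

If $(Z,V)$ has a smooth density $f$, there is an explicit score. Put $\Lambda(Z)=E(\phi\phi^{\mathrm T}|Z)$ and define $S_x$ by
$$b^{\mathrm T}S_x=\phi^{\mathrm T}\Lambda(Z)^{-1}\left[E\{\phi\,V^{\mathrm T}B\,\nabla_z\log f(Z,V)\,|\,Z\}+\binom{a+CZ}{e}\right], \tag{7}$$
where the vectors $a$ and $e$ and the matrix $C$ minimize the variance of the right-hand side.

**Theorem 1.** Let the true law belong to $\mathcal M_k$ and satisfy conditions 1–3 in Appendix A. The efficient score in $\mathcal M_k$ is $S_Y+S_x$, and its covariance matrix is $I_Y+J_k$. The limit law of every regular estimator is a convolution of $N\{0,(I_Y+J_k)^{-1}\}$ with another law. For bounded continuous bowl-shaped losses, the local asymptotic maximum risk of any estimator, maximized over submodels, is at least the risk of this normal law.

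*Remark 1.* The covariate law is ancillary in $\mathcal M_0$ because it can be held fixed while $\beta$ varies. In $\mathcal M_k$ it generally cannot, since restriction (2) must continue to hold at the new $\beta$. Treating the mean and covariance of $x$ as known would only shrink the model further. The conclusion of Ma and Zhu (2014) does hold if linearity is imposed at every $\beta$, which amounts to ellipticity (Eaton, 1986); see theorem 3.

*Remark 2.* Suppose that $\mathrm{cov}(V|Z)$ is constant at the true law. Let $f_Z$, $\Sigma_Z$ and $\mathcal I_Z$ be the density, covariance and location Fisher information of $Z$. For $k=1$, equation (7) becomes
$$b^{\mathrm T}S_x=V^{\mathrm T}B\{\nabla\log f_Z(Z)+\Sigma_Z^{-1}(Z-EZ)\},\qquad J_1=(\mathcal I_Z-\Sigma_Z^{-1})\otimes\Omega. \tag{8}$$
Thus the gain is the excess of the Fisher information of the index over that of a normal law with the same covariance. It does not depend on the strength of the regression.

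*Remark 3.* The proof of theorem 1 does not use the form of $S_Y$, so it applies equally to the central subspace. There, under linearity, $b^{\mathrm T}S_Y=V^{\mathrm T}B\nabla_z\log p(Y|Z)$ (Ma and Zhu, 2013a). Adding the score (8) gives
$$V^{\mathrm T}B\{\nabla_z\log p(Z|Y)+\Sigma_Z^{-1}(Z-EZ)\}.$$
In the setting of remark 2, the efficient score is therefore an inverse regression score.

## 3. Efficient estimation

### 3.1. A one-step estimator

Equation (7) contains several unknown functions, but they need not be estimated separately. Let $\kappa(z)$ be the feature map of the kernel $\exp(-\|z-z'\|^2/2)$ into its reproducing kernel Hilbert space. We allow two kinds of initial estimator $\tilde\theta$.

(a) The estimator $\tilde\theta$ is asymptotically linear with influence function $I_Y^{-1}S_Y$, and $\hat I_Y$ is consistent for $I_Y$. We set $\psi(\eta)=\phi\otimes\kappa(Z)$ and $\hat I_0=\mathrm{diag}(\hat I_Y,0)$.

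(b) The estimator $\tilde\theta$ is root $n$ consistent, $\mathrm{var}(Y|x)$ is a positive function of $Z$, $m$ is continuously differentiable and $E\{Y^4(1+\|x\|^{4k})\}<\infty$. We set $\psi(\eta)=(1,Y)^{\mathrm T}\otimes\phi\otimes\kappa(Z)$ and $\hat I_0=0$.

Complete $\tilde\theta$ to $\tilde\eta$ by regressing $W$ on the estimated index. Let $\hat\psi$, $\hat G$ and $\hat\Sigma$ be the sample averages, at $\tilde\eta$, of $\psi$, $\partial\psi/\partial\eta^{\mathrm T}$ and the operator $\psi\otimes\psi$. With $\hat R=(\hat\Sigma+\lambda)^{-1}$ and an asterisk denoting the adjoint, define
$$\hat\eta=\tilde\eta-(\hat I_0+\hat G^*\hat R\hat G)^{-1}\hat G^*\hat R\hat\psi. \tag{9}$$
This is a finite matrix computation involving the kernel and its derivatives at pairs of observations.

**Theorem 2.** Let the true law belong to $\mathcal M_k$ and satisfy condition 1, with $I_Y$ finite and positive definite. Assume case (a) or case (b). If $\lambda\to0$ and $n\lambda^4\to\infty$, then
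$$\sqrt n(\hat\theta-\theta)\to N\{0,(I_Y+J_k)^{-1}\}$$
in distribution. If conditions 2 and 3 also hold, then $\hat\theta$ is regular and efficient in $\mathcal M_k$.

*Remark 4.* The first assertion does not require the covariates to have a density, and the choice of $\lambda$ does not depend on $d$. In case (b), any classical estimator that recovers the whole subspace at rate root $n$ can serve as $\tilde\theta$.

### 3.2. When the conditions carry information

Standardizing $Z$ and $V$ separately only re-expresses $B$ in equation (5). In parts (a) and (b) of the next theorem, we therefore let each have mean 0 and identity covariance.

**Theorem 3.** Let $x$ have a finite non-singular covariance matrix, and finite fourth moments where $J_2$ is concerned.

(a) Under linearity, $J_1\equiv0$ if and only if $\mathrm{cov}(V|Z)=\tau(Z)I_{p-d}$ for a scalar function $\tau$ such that
$$E\{\tau(Z)\nabla g(Z)\}=E\{Zg(Z)\}\quad\text{for all scalar }g\in C_c^1.$$
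This holds for elliptical $x$. For $d\ge2$ it forces $Z$ to be spherically symmetric.

(b) Under both conditions, let $\Pi$ be the projection onto the row space of $B$. Then $J_1(b)=0$ if and only if $\Pi Z$ is normal and independent of $Z-\Pi Z$. Moreover $J_2\ge J_1$, and $J_2\equiv0$ if and only if $Z$ is normal and all third moments of $V$ given $Z$ vanish.

(c) If no non-zero linear combination of $x$ is normal, then only finitely many subspaces of $\mathbb R^p$ satisfy both conditions.

*Remark 5.* Part (c) covers all bounded covariates. For these, assuming both conditions confines the central mean subspace to a finite list that is determined by the covariate law. For identification, the response is needed only to choose from this list.

## 4. Estimation faster than root $n$

### 4.1. The minimax rate

It is common to assume that the density of the index is bounded away from 0 and $\infty$, as in condition 2 of Ma and Zhu (2014). Such a density jumps at the edge of its support, and equation (8) suggests that the information is then infinite. We now find the correct rate when the support is convex.

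Let $\mathcal P(M)$ consist of the members of $\mathcal M_1$ that satisfy condition 4 with constant $M$. In this class the covariates are bounded, $\mathrm{cov}(V|Z)$ is bounded below, and $f_Z$ lies between $1/M$ and $M$ on an unknown convex body. No smoothness is assumed. Put
$$r_n=n^{-(d+3)/(2d+2)}=n^{-1/2-1/(d+1)}.$$

**Theorem 4.** For each $M$ there is $\rho>0$ with the following properties.

(a) Let $\mathcal P\subset\mathcal P(M)$, and let $\tilde\theta$, computed from half of the sample, satisfy $\sup_{\mathcal P}P(\|\tilde\theta-\theta\|>\rho)\to0$. For every $\delta>0$ there are constants $A$ and $C$ such that the estimator of Section 4.2, with tuning constant $A$, satisfies
$$\limsup_{n\to\infty}\ \sup_{\mathcal P}P(\|\hat\theta-\theta\|>Cr_n)\le\delta .$$

(b) If $M$ exceeds a constant depending on $p$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_T\ \sup P(\|T-\theta\|\ge cr_n)\ge\tfrac14 .$$
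The infimum is over all estimators. The supremum is over the members of $\mathcal P(M)$ with $\|\theta\|\le\rho$, $V$ independent of $Z$, any one given Lipschitz link and independent standard normal errors.

Taking $\tilde\theta=0$ shows that $r_n$ is the minimax rate over $\{\|\theta\|\le\rho\}$, with or without the constant variance condition. It is also the minimax rate over any subclass of $\mathcal P(M)$ that contains the laws in part (b) and admits a uniformly consistent estimator. For $d=1,2,3$ the rates are $n^{-1}$, $n^{-5/6}$ and $n^{-3/4}$.

*Remark 6.* The convex hull of the indices misses a volume of order at most $h=n^{-2/(d+1)}$. About $nh$ observations lie in a boundary layer of width $h$, and each locates a displacement of the index to within $h$. Averaging gives $h/\sqrt{nh}=r_n$.

*Remark 7.* The lower bound on $\mathrm{cov}(V|Z)$ holds for some $M$ whenever the constant variance condition does. It cannot be dropped. If $x$ is uniform on the unit sphere in $\mathbb R^{d+2}$, every $d$-dimensional index is uniform on an ellipsoid and satisfies linearity, so the covariates say nothing about $\beta$.

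### 4.2. Implementation

Under linearity, Jensen's inequality gives $E\{\Phi(Z+B^{\mathrm T}V)\}\ge E\{\Phi(Z)\}$ for every convex $\Phi$. We choose $\Phi$ with its curvature near the edge of the support. One refinement takes a current estimate $\tilde\Theta$, a width $h$ and two fresh subsamples of size $N$. It uses no responses.

*Step 1*: put $\tilde Z=U+\tilde\Theta^{\mathrm T}W$. Regress $W$ on $(1,\tilde Z)$ in the first subsample, and define $\tilde V=W-\tilde\alpha-\tilde\Gamma\tilde Z$.

*Step 2*: form the convex hull of the $\tilde Z_i$ in the first subsample, and let $\hat K$ be the set of centres of the balls of radius $2h$ that it contains. Put $\Phi(z)=\chi\{\mathrm{dist}(z,\hat K)\}$, where $\chi(t)=t^2/(2h)$ for $t\le h$ and $\chi(t)=t-h/2$ otherwise.

*Step 3*: obtain $\hat B$ by minimizing the convex function $\sum_i\Phi(\tilde Z_i+B^{\mathrm T}\tilde V_i)$, where the sum is over the second subsample.

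*Step 4*: replace $\tilde\Theta$ by $\tilde\Theta+\hat B(I_d-\tilde\Gamma^{\mathrm T}\hat B)^{-1}$. If any quantity is undefined, keep $\tilde\Theta$.

Starting from the initial estimator, we perform steps 1–4 for $j=j_n,\ldots,1,0$, with
$$h_j=4^jAn^{-2/(d+1)},\qquad N_j=\lfloor2^{-j-3}n\rfloor .$$
Here $j_n$ is the largest $j$ with $h_j\le h_*$, and $h_*$ is a small constant depending on $M$ and $p$. The refinements use at most $n/2$ observations in total.

## 5. Examples

In each example $p=2$, $d=1$ and $\theta=0$, and $V=X_2$ has mean 0 and variance 1 and is independent of $(Z,Y)$. Let $\gamma$ be the slope and $s^2$ the residual variance in the linear regression of $Y$ on $Z$. Ordinary least squares estimates $\theta$ by the ratio of the two fitted slopes, with asymptotic variance $s^2/\gamma^2$.

*Example 1.* In the example of Section 1,
$$\mathrm{var}(Z)=3,\quad \mathrm{cov}(Z,Z^2)=24,\quad \mathrm{var}(Z^2)=216,\quad E\{m'(Z)^2\}=48,\quad \mathcal I_Z=1.$$
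Hence $I_Y=48/216=2/9$, $\gamma=8$ and $s^2=240$. Equation (8) gives $J_1=2/3$. The variances $I_Y^{-1}$, $s^2/\gamma^2$ and $(I_Y+J_1)^{-1}$ are 4.5, 3.75 and 1.125. Case (b) of theorem 2 attains the last of these, starting from ordinary least squares.

*Example 2.* Let $Y=\pm1$ with equal probabilities, $Z|Y\sim N(\mu Y,1)$ with $\mu>0$, and $V$ normal. Then $m(z)=\tanh(\mu z)$ and
$$I_Y=\mu^2E\{\mathrm{sech}^2(\mu Z)\}\le\mu^2e^{-\mu^2/2},\qquad \mathcal I_Z=1-I_Y.$$
Therefore $I_Y+J_1=\mu^2/(1+\mu^2)=\gamma^2/s^2$. Ordinary least squares, which here is linear discriminant analysis, is exactly efficient in $\mathcal M_1$. The ratio $I_Y/(I_Y+J_1)$ is Efron's (1975) relative efficiency of logistic regression for the direction, and it tends to 0 as $\mu\to\infty$. The whole of that advantage is thus available from linearity alone.

*Example 3.* Let $Z$ be standardized, put $\mu_j=E(V^j)$, and assume conditions 1 and 2. For $k=2$, equation (7) gives
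$$S_x=V\left\{\frac{f_Z'(Z)}{f_Z(Z)}+Z\right\}-\frac{\mu_3}{\mu_4-1}(V^2-1)Z,\qquad J_2=J_1+\frac{\mu_3^2}{\mu_4-1}.$$
The constant variance condition adds information whenever $\mu_3\ne0$, even if the index is normal.

## 6. Discussion

The linearity and constant variance conditions are substantive restrictions on $\beta$. If they are believed, they can reduce the asymptotic variance by an arbitrarily large factor, or improve the rate. The gain depends on their holding exactly. By the convolution theorem in $\mathcal M_0$, an estimator that improves on $I_Y^{-1}$ cannot be regular there. When the conditions are only approximately true, as in the high dimensional theory of Hall and Li (1993), the estimators of Ma and Zhu (2014) have a robustness that ours lack.

We have not treated growing $p$ or unknown $d$. Nor have we found the optimal rate for covariate laws that satisfy neither condition 2 nor condition 4, such as those whose index density vanishes slowly at its boundary.

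## Appendix A

### A.1. List of regularity conditions

*Condition 1.* $E(\|x\|^{4k})<\infty$.

*Condition 2.* The vector $x$ has a density $f$ on $\mathbb R^p$ whose square root is weakly differentiable, with $\int(1+\|x\|^2)\|\nabla\sqrt f\|^2\,dx<\infty$.

*Condition 3.* The matrix $I_Y$ is finite and positive definite, and $S_Y$ is the efficient score in $\mathcal M_0$ in the following usual sense. There is a collection of families of conditional laws $Q_b(dy|x)$, differentiable in quadratic mean at the true law, where $Q_b$ satisfies model (1) with parameter $\theta+b$. Their scores $s$ satisfy $E(S_Ys^{\mathrm T})=I_Y$ and come arbitrarily close to $S_Y$ in $L^2$.

A *submodel* of $\mathcal M_k$ pairs such a family with a family of covariate laws that is differentiable in quadratic mean, satisfies restriction (2) at $\theta+b$ and has bounded moments of order $4k$. Regularity refers to these submodels. In examples 1 and 2, moving $\theta$ with the law of $Y$ given the index held fixed has score exactly $S_Y$.

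*Condition 4.* $\|x\|\le M$, $\|\theta\|\le M$ and $\mathrm{cov}(V|Z)\ge M^{-1}I_{p-d}$ almost surely. The index $Z$ has a density that lies in $[1/M,M]$ on a convex body $K$ and vanishes outside it.

### A.2. Proof of theorem 1

Identify $x$ with $(Z,V)$, and work in the space of square integrable functions of $x$ with mean 0. Let $\mathcal K$ be the subspace of functions $\phi^{\mathrm T}g(Z)$ with $g$ measurable. Because $x$ has a density, $\Lambda(Z)$ is invertible. The space $\mathcal K$ is closed, and the projection onto it is $s\mapsto\phi^{\mathrm T}\Lambda^{-1}E(\phi s|Z)$. A function orthogonal to $\phi^{\mathrm T}g$ for every $g\in C_c^1$ has projection 0, so these functions are dense in $\mathcal K$.

*The covariate score.* Let $\xi(z,v)=(-B^{\mathrm T}v,\ a+Cz+Dv)$. By condition 2, the law of $(Z,V)+\xi(Z,V)$ is differentiable in quadratic mean in $(B,a,C,D)$ at 0, with score $s_\xi=-\xi^{\mathrm T}\nabla\log f-\mathrm{tr}(D)$. For $g\in C_c^1$, integration by parts and restriction (2) give
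$$E(s_\xi\,\phi^{\mathrm T}g)=b^{\mathrm T}L(g)+E\{g_1^{\mathrm T}(a+CZ)\}+e^{\mathrm T}E(g_2), \tag{10}$$
where $e=\mathrm{vech}(D\Omega+\Omega D^{\mathrm T})$ can take any value.

Put $\mathcal N=\mathcal K^\perp+\{s_\xi:B=0\}$. By equation (10), the projection of $s_\xi$ onto $\mathcal K$ is the right-hand side of equation (7) before minimization. Its projection onto $\mathcal N^\perp$ is therefore $b^{\mathrm T}S_x$. Equation (10) also shows that, for $g\in C_c^1$, $\phi^{\mathrm T}g$ lies in $\mathcal N^\perp$ exactly when $g$ is admissible. These functions are dense in $\mathcal N^\perp$, since $\mathcal N^\perp$ is closed and of finite codimension in $\mathcal K$. Hence, for admissible $g$,
$$E(S_x\,\phi^{\mathrm T}g)=L(g),\qquad E\{(b^{\mathrm T}S_x)^2\}=J_k(b). \tag{11}$$

*Bounded functions are dense in $\mathcal K^\perp$.* Take $s\in\mathcal K^\perp$ and let $s_N$ be $s$ truncated at $\pm N$. Put $\phi_l=\phi\,1(\|\phi\|\le l)$ and $\Lambda_l=E(\phi\phi_l^{\mathrm T}|Z)$. Let $\mathcal E_l$ be the event that $\Lambda_l\ge l^{-1}I$ and $\mathrm{tr}(\Lambda)\le l$. The function
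$$1_{\mathcal E_l}\{s_N-\phi_l^{\mathrm T}\Lambda_l^{-1}E(\phi s_N|Z)\}$$
is bounded and is orthogonal to $\phi$ given $Z$. It tends to $1_{\mathcal E_l}s$ in $L^2$ as $N\to\infty$, and $P(\mathcal E_l)\to1$. Centring preserves the conditional orthogonality, which proves the claim.

*Submodels.* Given $\delta>0$, we can now choose $\xi_b$, with first block $-B^{\mathrm T}v$, and a bounded $u_b\in\mathcal K^\perp$, both linear in $b$, such that
$$\|s_{\xi_b}+u_b-b^{\mathrm T}S_x\|_{L^2}\le\delta\|b\|.$$
For small $b$, draw $(Z',V')$ from $f(1+u_b)$, and set $(Z,V)=(Z',V')+\xi_b(Z',V')$. Since $u_b\in\mathcal K^\perp$, we have $E\{\phi(V')|Z'\}=0$. As $x$ is an invertible affine function of $(Z',V')$, restriction (2) holds exactly for the index $Z'$.

The coefficients of $Z'$ agree with those of $Z+B^{\mathrm T}V$ up to $O(\|b\|^2)$. Its parameter is therefore a smooth function $\theta+b+O(\|b\|^2)$, and we reparameterize it as $\theta+b$. Affine maps act on root densities as strongly continuous isometries. Hence this family is differentiable in quadratic mean with score $s_{\xi_b}+u_b$, and its moments of order $4k$ are bounded.

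Pair it with a family from condition 3. The marginal and conditional scores add and are orthogonal. We obtain submodels with scores arbitrarily close to $S_Y+S_x$ and information arbitrarily close to $I_Y+J_k$. The parametric convolution and local asymptotic minimax theorems (van der Vaart, 1998, theorems 8.8 and 8.11) apply to each. Letting the approximation error tend to 0 gives both lower bounds.

Finally, let $s$ be the vector score of any submodel. Differentiating the equation $E(\phi^{\mathrm T}g)=0$ along it gives $E(s\,\phi^{\mathrm T}g)=L(g)$ for admissible $g$; the bounded moments justify the differentiation. By equation (11) and condition 3,
$$E\{(S_Y+S_x)s^{\mathrm T}\}=I_Y+J_k. \tag{12}$$
Thus $(I_Y+J_k)^{-1}(S_Y+S_x)$ is an influence function in the closed span of the scores, so it is the efficient one. ∎

### A.3. Proof of theorem 2

*Expansion.* Let $G$, $\Sigma$ and $I_0$ be the population counterparts of the quantities in equation (9). Put $R=(\Sigma+\lambda)^{-1}$ and $H_\lambda=I_0+G^*RG$. The map $\kappa$ and its first two derivatives are bounded. The moment assumptions and $\tilde\eta-\eta=O_p(n^{-1/2})$ therefore give
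$$\|\hat G-G\|+\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2}),\qquad \hat\psi=\bar\psi+\hat G(\tilde\eta-\eta)+O_p(n^{-1}),$$
where $\bar\psi=O_p(n^{-1/2})$ is the sample average at the true $\eta$. Hence $\|\hat R-R\|=O_p(n^{-1/2}\lambda^{-2})=o_p(1)$, and likewise
$$\hat G^*\hat R=G^*R+o_p(1),\qquad \hat I_0+\hat G^*\hat R\hat G=H_\lambda+o_p(1).$$

We show below that $H_1$ is positive definite, and $H_\lambda\ge H_1$ for $\lambda\le1$. Let $S_0=(S_Y^{\mathrm T},0)^{\mathrm T}$ in case (a) and $S_0=0$ in case (b). The covariance of $H_\lambda^{-1}(S_0-G^*R\psi)$ is at most $H_\lambda^{-1}$. Substitution in equation (9) now yields
$$\sqrt n(\hat\eta-\eta)=n^{-1/2}\sum_{i=1}^nH_\lambda^{-1}(S_{0i}-G^*R\psi_i)+o_p(1). \tag{13}$$

*A constrained problem.* Fix a vector $c$. Consider the functions $F=a^{\mathrm T}S_Y+\langle g,\psi\rangle$ subject to
$$\binom{I_Ya}{0}-G^*g=\binom c0, \tag{14}$$
with $a=0$ in case (b). Let $v(c)$ be the infimum of $E(F^2)$.

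Both $F$ and the left-hand side of equation (14) also make sense for $g\in C_c^1$. Functions in the kernel space and in $C_c^1$ approximate one another boundedly and pointwise, together with their gradients. One direction uses a smooth cut-off. The other uses convolution with a Schwartz function whose Fourier transform has compact support. By dominated convergence, $F$ converges in $L^2$ and the left-hand side of equation (14) converges under these approximations.

For $g\in C_c^1$ we can write $F=F_Y+\phi^{\mathrm T}\bar g(Z)$ with $E(F_Y|x)=0$. In case (a), $F_Y=a^{\mathrm T}S_Y$ and $\bar g=g$. In case (b), $F=\phi^{\mathrm T}\{g_0(Z)+Yq(Z)\}$, so $F_Y=\varepsilon\phi^{\mathrm T}q$ and $\bar g=g_0+mq$. Here $\bar g$ and $q$ range freely over $C_c^1$, and $b^{\mathrm T}S_Y=\varepsilon w\,V^{\mathrm T}B\nabla m$.

In both cases the closure of the space of functions $F_Y$ contains the components of $S_Y$. The differentiation leading to equation (5) shows that constraint (14) reads
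$$\bar g\ \text{is admissible},\qquad E(F_YS_Y)+L(\bar g)=c. \tag{15}$$

The linear map on the left of equation (14) is onto. Indeed, $\bar g$ can give the nuisance block any value because $\mathrm{cov}(Z)$ is non-singular, and $F_Y$ can then adjust the first block because $I_Y$ is. Its range being finite dimensional, the map is also onto for $g$ in the kernel space. This proves that $H_1$ is positive definite. It also lets us correct small errors in the constraint, so $v(c)$ is the same for the two classes of $g$.

By equation (15) and orthogonality,
$$\sup_c\{2b^{\mathrm T}c-v(c)\}=b^{\mathrm T}I_Yb+J_k(b).$$
Since $v$ is finite and convex, conjugate duality gives $v(c)=c^{\mathrm T}(I_Y+J_k)^{-1}c$.

*The limit.* Let $F_\lambda$ be the summand for $c^{\mathrm T}\hat\theta$ in equation (13). By Lagrange multipliers, it minimizes $E(F^2)+\lambda\|g\|^2$ subject to constraint (14). Hence $E(F_\lambda^2)\to v(c)$. The constraint set is convex, so by the parallelogram law $F_\lambda$ converges in $L^2$ to some $F_0$. The central limit theorem and the Cramér–Wold device give the first assertion.

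Under conditions 2 and 3, equations (11) and (15) give $E\{F_0(S_Y+S_x)\}=c$. Together with $E(F_0^2)=v(c)$, this forces $F_0=c^{\mathrm T}(I_Y+J_k)^{-1}(S_Y+S_x)$. Regularity follows from equation (12) and Le Cam's third lemma. ∎

### A.4. Proof of theorem 3

By scaling $g$ in equation (6), $J_k(b)=0$ if and only if $b^{\mathrm T}L$ vanishes on admissible functions. Equivalently, for some $a$, $C$ and $e$,
$$E(\phi^{\mathrm T}\nabla g\,B^{\mathrm T}V)=E\{g_1^{\mathrm T}(a+CZ)\}+e^{\mathrm T}E(g_2)\quad\text{for all }g\in C_c^1.$$
A cut-off extends this identity to continuously differentiable $g$ with bounded gradient. Constant $g$ gives $a=0$ and $e=0$, and linear $g_1$ gives $C=B$. Thus $J_1(b)=0$ if and only if
$$E\{VV^{\mathrm T}B\nabla g(Z)\}=B\,E\{Zg(Z)\}\quad\text{for all scalar }g. \tag{16}$$
For $J_2(b)=0$ it is necessary and sufficient that, in addition,
$$E[VV^{\mathrm T}\{V^{\mathrm T}B\nabla g(Z)\}]=0\quad\text{for all scalar }g. \tag{17}$$
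Let $\varphi$ be the characteristic function of $Z$, and let $\Psi(t)=E(VV^{\mathrm T}e^{\mathrm it^{\mathrm T}Z})$. Equation (16) implies that
$$\Psi(t)Bt=-B\nabla\varphi(t). \tag{18}$$

(a) Suppose that equation (18) holds for all $B=yu^{\mathrm T}$. Taking $u=t$ shows that $\Psi(t)$ is a multiple of the identity. Uniqueness of Fourier transforms gives $\mathrm{cov}(V|Z)=\tau(Z)I$, and equation (16) becomes the stated identity. The converse is immediate. Taking $u$ orthogonal to $t$ shows that $\varphi$ is constant on spheres when $d\ge2$. If $x$ is elliptical, $(Z,V)$ is spherical, and differentiating $E\{V_ig(Z)\}$ under rotation of the $(z_j,v_l)$-plane gives equation (16).

(b) Now $\Psi=\varphi I$. Equation (18) says that $\varphi(t)\exp(\|\Pi t\|^2/2)$ is constant along the row space of $B$. Hence
$$\varphi(t)=\exp(-\|\Pi t\|^2/2)\,\varphi(t-\Pi t),$$
which is the stated property. The converse is Stein's identity. Taking $g_2=0$ shows that $J_2\ge J_1$. Equation (17) holds for all $B$ exactly when $E(V_iV_jV_le^{\mathrm it^{\mathrm T}Z})=0$ for all $i,j,l$ and $t\ne0$, that is, when the conditional third moments vanish.

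(c) Standardize $x$. For an orthogonal projection $Q$, the two conditions say that $(I-Q)x$ and $(I-Q)(xx^{\mathrm T}-I)(I-Q)$ are orthogonal to every bounded continuous function of $Qx$. By dominated convergence, the projections with this property form a closed set.

If this set is infinite, it has an accumulation point, of some rank $d$. Choose co-ordinates in which this point is $\Theta=0$. There are then solutions $\theta_j\to0$ with $\theta_j/\|\theta_j\|\to b\ne0$. For admissible $g$ with $k=1$, the map $\theta\mapsto E\{V^{\mathrm T}g(Z)\}$ vanishes at 0 and at every $\theta_j$, and its gradient at 0 is $-L(g)$. Thus $b^{\mathrm T}L(g)=0$, and so $J_1(b)=0$. Part (b) produces a normal linear combination of $x$, a contradiction. ∎

### A.5. Proof of theorem 4, part (a)

Constants $c$ and $C$ depend only on $M$ and $p$. Condition 4 bounds $\mathrm{cov}(Z)$ below, so $\alpha$, $\Gamma$ and $V$ are bounded.

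We use the following fact (Groemer, 1974; Bárány and Larman, 1988). The convex hull of $N$ uniform points in a convex body in $\mathbb R^d$ misses an expected fraction of at most $C_dN^{-2/(d+1)}$ of its volume. The law of $Z$ is a mixture that gives weight at least $M^{-2}$ to the uniform law on $K$. The hull $H$ of $N$ indices therefore satisfies
$$E\{\mathrm{vol}(K\setminus H)\}\le CN^{-2/(d+1)}. \tag{19}$$

**Lemma 1.** There are positive constants $c_1$, $C_1$ and $\bar h\le1$ with the following property. Let $0<\delta<1$, $C_1N^{-2/(d+1)}/\delta\le h\le\bar h$ and $e=\|\tilde\Theta-\Theta\|\le c_1h$. With probability at least $1-C_1\delta$, steps 1–4 return an estimate with error at most $C_1\{\sqrt{h/(N\delta)}+he\}$.

*Proof.* Note that $Nh\delta\ge C_1$. By Chebyshev's inequality and inequality (19), the first subsample satisfies the following with probability at least $1-C\delta$. Its first two moments are within $(N\delta)^{-1/2}$ of their expectations, and $\mathrm{vol}(K\setminus H)\le h$. Condition on such a subsample. Least squares coefficients are smooth functions of these moments and of $\tilde\Theta$, so
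$$\sup\|\tilde V-V\|\le C\{e+(N\delta)^{-1/2}\}\le C\sqrt h. \tag{20}$$

Put $D=\Theta-\tilde\Theta$ and $B_0=D(I_d+\tilde\Gamma^{\mathrm T}D)^{-1}$. The map in step 4 is Lipschitz near 0 and sends $B_0$ to $\Theta$. Moreover
$$Z^\circ:=\tilde Z+B_0^{\mathrm T}\tilde V=(I_d+D^{\mathrm T}\tilde\Gamma)^{-1}(Z-D^{\mathrm T}\tilde\alpha)$$
is an invertible affine function of $Z$. Let $K^\circ$ and $H^\circ$ be the images of $K$ and $H$ under this function. For small $c_1$, we have $\|Z^\circ-\tilde Z\|\le h/2$, and the density of $Z^\circ$ lies in $[1/(2M),2M]$ on $K^\circ$. It suffices to locate the minimizers of
$$Q(\Delta)=N^{-1}\sum_i\Phi(Z_i^\circ+\Delta^{\mathrm T}\tilde V_i).$$

*Geometry.* The hull in step 2 is within Hausdorff distance $h/2$ of $H^\circ$. Comparing support functions shows that the $h$-neighbourhood of $\hat K$ lies in $K^\circ$. It also shows that $\hat K$ contains every point of $H^\circ$ at distance at least $3h$ from the boundary of $H^\circ$. Convex subsets of a fixed ball have bounded surface area, so
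$$\mathrm{vol}(K^\circ\setminus\hat K)\le Ch. \tag{21}$$
In particular, $\mathrm{vol}(\hat K)\ge c$ if $\bar h$ is small.

Write $r(z)=\mathrm{dist}(z,\hat K)$, $\nu=\nabla r$ and $\mathcal L=\{h/3\le r\le2h/3\}$, so that $\mathcal L\subset K^\circ\setminus\hat K$. Fix a unit vector $u$. On each line parallel to $u$ that meets $\hat K$, the function $r$ crosses the interval $[h/3,2h/3]$. These lines have measure at least $\mathrm{vol}(\hat K)/\mathrm{diam}(\hat K)$. Hence $\int_{\mathcal L}|u^{\mathrm T}\nu|\,dz\ge ch$. By the Cauchy–Schwarz inequality and inequality (21),
$$\int_{\mathcal L}(u^{\mathrm T}\nu)^2\,dz\ge ch. \tag{22}$$

*Gradient.* We have $\nabla Q(0)=N^{-1}\sum_i\tilde V_i\nabla\Phi(Z_i^\circ)^{\mathrm T}$ and $\|\nabla\Phi(z)\|\le1(z\notin\hat K)$. Linearity gives $E\{V\nabla\Phi(Z^\circ)^{\mathrm T}\}=0$. By inequalities (20) and (21), the mean of $\nabla Q(0)$ has norm at most $Ch\{e+(N\delta)^{-1/2}\}$, and its entries have variance at most $Ch/N$. With probability at least $1-C\delta$, therefore,
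$$\|\nabla Q(0)\|\le Ct,\qquad t=\sqrt{h/(N\delta)}+he.$$

*Curvature.* For $z\in\mathcal L$ and $\|y\|\le h/3$, convexity of $r$ gives $r(z+y)\ge r(z)+\nu(z)^{\mathrm T}y$, and the right-hand side lies in $[0,h]$. Consequently
$$\Phi(z+y)\ge\Phi(z)+\nabla\Phi(z)^{\mathrm T}y+\{\nu(z)^{\mathrm T}y\}^2/(2h).$$
Using convexity of $\Phi$ outside $\mathcal L$, we obtain for $\|\Delta\|\le ch$
$$Q(\Delta)-Q(0)\ge\langle\nabla Q(0),\Delta\rangle+\frac1{2Nh}\sum_i1(Z_i^\circ\in\mathcal L)\{\tilde V_i^{\mathrm T}\Delta\,\nu(Z_i^\circ)\}^2 .$$
By condition 4 and inequality (20), $E(\tilde V\tilde V^{\mathrm T}|Z)\ge I/(2M)$. Inequality (22) then shows that the last quadratic form has mean at least $c\|\Delta\|^2$. Its coefficients have variance at most $C/(Nh)\le C\delta$. It is therefore at least $c\|\Delta\|^2/2$ for all $\Delta$, with probability at least $1-C\delta$.

It follows that $Q>Q(0)$ on a sphere of radius $Ct$. This radius is below $ch$ when $C_1$ is large and $\bar h$ is small. Since $Q$ is convex, it has a minimizer, and all its minimizers lie inside the sphere. ∎

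To prove part (a), take $h_*=\min\{\bar h,1/(8C_1)\}$ and $\rho=c_1h_*/4$. Apply lemma 1 at stage $j$ with $\delta_j=2^{-j}\delta$, conditionally on the earlier stages. For $A\ge1$ we have $2^{j_n}\le\sqrt n$, so $N_j\ge2^{-j-4}n$ for large $n$. The lower bound on $h_j$ in the lemma then holds if $A\ge16C_1/\delta$.

Let $e_{j+1}$ and $e_j$ be the errors before and after stage $j$. If $e_{j+1}\le c_1h_j$, the lemma gives
$$e_j\le4^jA'r_n+C_1h_je_{j+1},\qquad A'=4C_1(A/\delta)^{1/2}. \tag{23}$$
Choose $A$ so large that $A'/A\le c_1/8$. Because $r_n\le n^{-2/(d+1)}$ and $C_1h_j\le1/8$, inequality (23) gives $e_j\le c_1h_j/4=c_1h_{j-1}$. This is the hypothesis for the next stage. The hypothesis holds at the first stage whenever the initial error is at most $\rho$.

Thus inequality (23) holds at every stage with probability at least $1-2C_1\delta-o(1)$, uniformly over $\mathcal P$. On this event,
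$$e_0\le A'r_n\sum_{j\ge0}(4/8)^j+\rho\prod_{j=0}^{j_n}(C_1h_j)\le2A'r_n+O(n^{-2}).$$
The last bound uses the $d+1$ factors with $j\le d$, each of which is $O(n^{-2/(d+1)})$. Rescaling $\delta$ completes the proof. ∎

### A.6. Proof of theorem 4, part (b)

We construct a prior under which the whole boundary of the support is uncertain. Put $h=n^{-2/(d+1)}$, with $n$ so large that $h\le1/2$. Let $u_1,\ldots,u_N$ be a maximal $\sqrt h$-separated subset of the unit sphere in $\mathbb R^d$, so that $N\le Ch^{-(d-1)/2}$. For $\omega\in[0,h]^N$, define
$$K_\omega=\{z:u_j^{\mathrm T}z\le1+\omega_j\ \text{for all }j\}.$$
This set contains the unit ball. By maximality, $\max_ju_j^{\mathrm T}z\ge(1-h/2)\|z\|$, so $K_\omega$ lies in the ball of radius $1+2h$.

Each cap $\{z:\|z\|\le1+2h,\ u_j^{\mathrm T}z\ge1\}$ has volume at most $Ch^{(d+1)/2}=C/n$. A point $z$ in this cap has $\|u_j-z/\|z\|\,\|\le2\sqrt h$. Hence no point lies in more than $C$ caps.

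Give $\omega$ the prior density proportional to
$$\mathrm{vol}(K_\omega)^n\prod_{j=1}^N(h-\omega_j)^2 .$$
Changing one co-ordinate changes the volume by at most $C/n$, and hence changes the first factor by a bounded multiple. The conditional density of $\omega_j$ given the other co-ordinates is therefore at most $C(h-\omega_j)^2/h^3$. It follows that
$$E\{(h-\omega_j)^{-2}\}\le Ch^{-2}. \tag{24}$$

Given $\omega$, let $Z_1,\ldots,Z_n$ be independent and uniform on $K_\omega$. The volume factors in the prior and the likelihood cancel, so their marginal density on $\mathbb R^{nd}$ is
$$q(z)\propto\prod_{j=1}^N(h-T_j)_+^3,\qquad T_j=\max_i(u_j^{\mathrm T}z_i-1)_+ .$$
The function $\sqrt q$ is Lipschitz and has compact support. Almost everywhere on $\{q>0\}$,
$$\nabla_{z_i}\log q=-3\sum_j\frac{u_j}{h-T_j},$$
where the sum is over those $j$ for which $T_j$ is positive and attained by $z_i$. Each $j$ occurs for at most one $i$, and each sum has at most $C$ terms. Since $T_j\le\omega_j$, inequality (24) gives
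$$E(\|\nabla\log q\|^2)\le C\sum_jE\{(h-\omega_j)^{-2}\}\le CNh^{-2}\le Cr_n^{-2}. \tag{25}$$

Let the $W_i$ be independent and uniform on $[-1,1]^{p-d}$, independently of $\omega$ and the $Z_i$, and put $U_i=Z_i-\Theta^{\mathrm T}W_i$. We compare $\Theta=0$ with the matrix whose only non-zero entry is $\Theta_{11}=t=2cr_n$. For every $\omega$, and large $M$ and $n$, both resulting laws belong to the class in part (b).

Given the $W_i$, the two mixture densities of $(U_1,\ldots,U_n)$ are $q$ and $q(\cdot+ty)$, where the $i$th block of $y$ is $(W_{i1},0,\ldots,0)^{\mathrm T}$. The $W_{i1}$ are independent and centred, so $E(yy^{\mathrm T})\le I$. By inequality (25),
$$E\int\{\sqrt{q(z+ty)}-\sqrt{q(z)}\}^2\,dz\le t^2E\int(y^{\mathrm T}\nabla\sqrt q)^2\,dz\le Ct^2r_n^{-2}.$$
The two mixture laws of the covariates are thus within $Cc$ in total variation.

The conditional laws of the responses given the covariates do not involve $\omega$. For a Lipschitz link and normal errors, they differ by $O(t\sqrt n)=o(1)$ in total variation. For small $c$, the two mixture laws of the full data are therefore eventually within $1/2$.

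An estimator with error less than $t/2=cr_n$ identifies which value of $\Theta$ holds. The two probabilities of an error of at least $cr_n$ consequently sum to at least $1/2$, which proves part (b). ∎
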